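\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ego}{{\bf ego}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tT}{\widetilde{T}}

\begin{document}
\title{Scale-Free Calling in Aldous's Gossip Game:\\ Symmetric Nash Equilibria on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Aldous's rank-based reward game, agents pay for calls in order to learn news before others do. He asked what the equilibrium strategy and cost are when a call over distance $r$ costs $r^\alpha$. We treat the torus of side $N$ in dimension $d\ge2$, with sup-norm distance, Poisson calling rates depending on distance, and a reward that is a decreasing bi-Lipschitz function of relative rank. Symmetric Nash equilibria exist, and the following estimates hold for all of them, up to constant factors.

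For $0<\alpha<2$ the equilibrium is scale-free. Calls over distances at least $r$ are made at rate $N^{-\alpha/2}r^{-d-\alpha/2}$, for every $r$ from $1$ to a fixed fraction of $N$. News travels distance $r$ in mean time $(Nr)^{\alpha/2}$, and the cost per agent is $N^{-\alpha/2}$. As $\alpha$ varies, these exponents fill exactly the superlinear polynomial phase of long-range first passage percolation. For $\alpha\ge2$ news travels at linear speed and the cost is $1/N$, and for $\alpha>2$ calls have bounded range. The main tools are percolation estimates that do not require the rates to be known in advance.
\end{abstract}

\section{Introduction}
Models of spatial spread often postulate a contact rate that decays as a power of distance. Here we study a model in which such a law is a consequence of selfish behavior.

Aldous \cite{A} introduced a game in which news is worth more to those who hear it earlier, and each agent decides how often to pay for a call. For agents on a torus, with the cost of a call increasing to infinity with distance, he outlined an argument that the equilibrium cost tends to zero. That argument does not identify the strategy or the cost, and in \cite[section 5]{A} he posed the case of power-law costs as an open problem. The difficulty is that a strategy has one parameter for each distance. The associated percolation process is known only through the equilibrium conditions, and it could behave differently at different scales.

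\subsection{The general framework}
There are $n$ agents. Items of news appear at rate $1$, each at a uniform random agent. The agent who is $j$'th to learn an item earns $\RR(j/n)$. We assume $\RR(1)=0$ and
\begin{equation}\label{reward}
C_0^{-1}(u'-u)\le \RR(u)-\RR(u')\le C_0(u'-u),\qquad 0<u<u'\le1 .
\end{equation}

\noindent{\bf Network communication model.}
The agents are the $n=N^d$ points of $V=(\ZZ/N\ZZ)^d$, where $d\ge2$. Write $|x-y|$ for sup-norm distance on $V$. By paying $c(|x-y|)$, agent $x$ can call $y$ and learn everything $y$ knows. The function $c$ is nondecreasing on $[1,\infty)$, with $c(1)=1$, and for some $0<a\le b<\infty$
\begin{equation}\label{costs}
C_0^{-1}(R/r)^a\le c(R)/c(r)\le C_0(R/r)^b,\qquad 1\le r\le R .
\end{equation}
The cost $c(r)=r^\alpha$ has $a=b=\alpha$.

\smallskip\noindent{\bf Poisson strategy.}
As in \cite{A}, an agent chooses rates $\theta(k)\ge0$, $1\le k\le N/2$. At the times of a Poisson process of rate $\theta(k)$ he calls a uniform random agent at distance $k$. His payoff per unit time is his mean reward per item minus
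\[ \cost=\sum_k\theta(k)c(k). \]
An {\em equilibrium} always means a symmetric Nash equilibrium: when all others use $\theta$, a given agent \ego\ cannot gain by using different rates.

\subsection{Methodology}
When everyone uses $\theta$, an item spreads as first passage percolation. Write $T(x,y)$ for the passage time from $x$ to $y$. The {\em window width} $w$ is the time between the moments at which $10\%$ and $90\%$ of the agents know the item.

The first order conditions for equilibrium say that nearby agents learn an item at nearly the same time. We show that this forces news to pass quickly {\em between} nearby agents. We then show that if calls were too rare over a long range of distances, the value of a call would grow quadratically over that range. This is incompatible with a subquadratic cost. Because rewards depend on rank and not on time, we must also prove that receipt times do not bunch together inside the window.

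\subsection{Summary of results}
Throughout, $C$ and $\gamma$ denote large and small positive constants that may change from line to line. They, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d,a,b,C_0$. (When a hypothesis of a lemma has an implied constant, the conclusion may depend on it.) We take $N\ge C$. Write
\[ \Theta(r)=\sum_{k\ge r}\theta(k) \]
for the rate at which an agent makes calls over distances at least $r$. An equilibrium always exists (Lemma \ref{L:foc}).

\begin{theorem}[Subquadratic costs]\label{T1}
Assume (\ref{reward}) and (\ref{costs}) with $b<2$. In every equilibrium
\begin{equation}\label{main}
\Theta(r)\asymp\frac{1}{r^d\sqrt{c(r)\,c(N)}},\qquad 1\le r\le\gamma N,
\end{equation}
and the upper bound holds for all $r\ge1$. Moreover, for $x\ne0$,
\[ ET(0,x)\asymp\sqrt{c(|x|)\,c(N)},\qquad Ew\asymp c(N),\qquad \cost\asymp c(N)^{-1/2}. \]
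\end{theorem}

\begin{theorem}[Quadratic and larger costs]\label{T2}
Assume (\ref{reward}) and (\ref{costs}) with $a\ge2$. In every equilibrium $\Theta(1)\asymp1/N$, and for $r\ge1$ and $x\ne0$,
\[ \Theta(r)\lesssim\frac1{Nr^{d+1}},\qquad ET(0,x)\asymp N|x|,\qquad Ew\asymp N^2,\qquad\cost\asymp\frac1N . \]
For each $\eta>0$, at most $C(\eta)$ powers of two $r$ satisfy $\Theta(r)\ge\eta/(Nr^{d+1})$. If $a>2$, then $\theta(k)=0$ for all $k>C$.
\end{theorem}

For $c(r)=r^\alpha$ with $\alpha<2$, formula (\ref{main}) says that the rate between two given agents at distance $r$, averaged over comparable distances, is of order $N^{-\alpha/2}r^{-(2d+\alpha/2)}$. Chatterjee and Dey \cite{CD} showed that first passage percolation with prescribed rates $r^{-s}$ has four phases, and grows at a superlinear polynomial rate for $2d<s<2d+1$. Thus the game selects that phase, and produces each exponent in it from exactly one $\alpha\in(0,2)$.

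\paragraph{Plan of paper.}
Section \ref{S:order} explains the exponents heuristically and is not used in the proofs. Sections \ref{S:fpp} and \ref{S:window} concern percolation with arbitrary rates. Section \ref{S:game} applies them to the game, and section \ref{S:lit} discusses earlier work.

\subsection{Variant models and questions}
We do not settle the following.
\begin{itemize}
\item Is the equilibrium unique, and do the constants converge? We control the sums $\Theta(r)$, not the individual rates $\theta(k)$.
\item Can equilibria in which agents use different strategies behave differently?
\item Do the theorems hold for other distances? The shape of sup-norm spheres is used mainly in Lemma \ref{L:long}. For graph distance there is a parity obstruction to that lemma.
\end{itemize}

\section{Order of magnitude arguments}\label{S:order}
Suppose news takes time $t(r)$ to travel distance $r$. An agent at distance $r$ from \ego\ is then often ahead of him by about $t(r)$. A call during that interval improves \ego's relative rank by about $t(r)/w$. So extra calls at rate $\delta$ earn about $\delta\,t(r)^2/w$ and cost $\delta\,c(r)$. If all scales are in use, then $t(r)^2\approx w\,c(r)$. Putting $r=N$ and $t(N)\approx w$ gives $w\approx c(N)$.

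For subquadratic costs this $t(r)$ is sublinear, so calls at each scale $r$ are needed to sustain it. A box of side $r$ should make about one call of length $r$ during time $t(r)$. Many more would make such calls worth less than they cost. Hence $r^d\Theta(r)t(r)\approx1$, which is (\ref{main}).

\section{First passage percolation with unknown rates}\label{S:fpp}
\subsection{General setup}
In this section and the next, $\theta\ne0$ is arbitrary. Let $S_k=\{x:|x|=k\}$, let $Q(x,r)=\{y:|y-x|\le r\}$, and let $Q_r=Q(0,r)$. Give the edges $\{x,y\}$ independent Exponential weights $\xi_{xy}$, of rate $\theta(k)/|S_k|$ when the {\em length} $|x-y|$ is $k$. Each $S_k$ generates $V$, so the edges of positive rate form a connected graph. Let $T(A,B)$ be the least weight of a path from $A$ to $B$, with $T(\emptyset,B)=\infty$. The sets $\{y:T(A,y)\le u\}$, $u\ge0$, form a Markov process which describes the spread of an item initially known to $A$. We use the following facts.

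\smallskip\noindent{\bf (F1)} Let $X$ be the time this process takes to meet, or to cover, a given set. By monotonicity and the Markov property, $P(X>u+u')\le P(X>u)P(X>u')$. Consequently
\[ P(X>u)\le2e^{-u/(3EX)},\qquad EX\le u/P(X\le u). \]

\noindent{\bf (F2)} For the same reasons, $T(x_0,x_j)$ is stochastically smaller than a sum of independent copies of $T(x_0,x_1),\dots,T(x_{j-1},x_j)$.

\smallskip\noindent{\bf (F3)} The function $u\mapsto P(T(A,x)>u)$ is log-concave. Indeed $T(A,x)$ is concave in the weights, whose joint density is log-concave, and marginals of log-concave functions are log-concave \cite{P}.

\smallskip\noindent{\bf (F4)} An increasing and a decreasing event in the weights are negatively correlated \cite{H}. The probability that several decreasing events occur on disjoint sets of edges is at most the product of their probabilities \cite{BK}.

\smallskip
Define
\[ t(r)=E\max_{x\in Q_r}T(0,x),\qquad G(u)=E|\{x:T(0,x)\le u\}|,\qquad \vartheta(r)=\Theta(r)-\Theta(2r). \]
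The function $t$ is nondecreasing, vanishes for $r<1$, and has $t(1)\ge1/\Theta(1)$. Also
\begin{equation}\label{tsub}
t(R)\lesssim(R/r)\,t(r),\qquad1\le r\le R .
\end{equation}
To see this, cover $Q_R$ by $O((R/r)^d)$ balls of radius $r$, reach each center in $O(R/r)$ steps of length at most $r$, and apply (F1), (F2) and a union bound. We often use (\ref{tsub}) without comment.

\subsection{The effect of frequent long calls}
\begin{lemma}\label{L:long}
If $R\ge1$, $0<r\le R$ and $\vartheta(R)>0$, then
\[ t(R)\lesssim\log(2R/r)\Big(t(r)+\frac1{r^d\vartheta(R)}\Big). \]
Hence there is a constant $\gamma_0>0$ such that
\begin{equation}\label{rate}
\log(2R/r)\,t(r)\le\gamma_0t(R)\quad\Longrightarrow\quad\vartheta(R)\,t(R)\lesssim r^{-d}\log(2R/r).
\end{equation}
\end{lemma}
\begin{proof}
Take a box $W\supseteq Q_R$ of side $q=\min(N,\lceil6R\rceil)$. Any length $k\in[R,2R)$ with $k\le N/2$ satisfies $2k\le q\le7k$. Fix $S\subset W$. Call a pair of points of $W$ {\em split} if exactly one lies in $S$, and let $n_k$ count the split pairs at distance $k$.

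If $x$ and $x+he_i$ lie in $W$, with $1\le h\le k$, then at least $k^{d-1}$ points of $W$ are at distance exactly $k$ from both. (Move a coordinate other than the $i$'th by $k$ or $-k$, and let each remaining coordinate range over a suitable interval of length $k$.) So for given $h$ and $i$, at most $4n_k/k^{d-1}$ pairs $\{x,x+he_i\}$ are split. For $h\le q$ the same holds with $28$ in place of $4$. Two independent uniform points of $W$ are joined by $d$ axis-parallel moves, and are split with probability at least $\min(|S|,|W\setminus S|)/|W|$. Thus $n_k\gtrsim k^{d-1}\min(|S|,|W\setminus S|)$. The total rate of edges from $S$ to $W\setminus S$ with length in $[R,2R)$ is therefore
\begin{equation}\label{cheeger}
\gtrsim\vartheta(R)\min(|S|,|W\setminus S|).
\end{equation}

Partition $W$ into $I\lesssim(R/r)^d$ cells of diameter at most $r$ and volume of order $v=(1+r)^d$. Start an item at $0$, and say a cell is reached once it contains an informed agent. Suppose that at some stopping time $j<I$ cells have been reached. Let $S$ be their union and $j'=\min(j,I-j)$.

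Each agent of $S$ is informed after a further mean time at most $t(r)$. A weighted median is at most twice the weighted mean, so after mean time at most $2t(r)$ the informed agents carry half of the rate in (\ref{cheeger}). One cell receives $O(v\vartheta(R))$ of this rate. So new cells are then reached at rate $\gtrsim j'v\vartheta(R)$ until $\lceil\gamma j'\rceil$ of them have been reached, which takes mean time $O(1/(v\vartheta(R)))$. After $O(\log2I)$ such stages all cells are reached. By (F1), they are all covered after a further mean time $O(t(r)\log2I)$.
\end{proof}

\subsection{Regular scales}
Put $\beta=\min(a/2,1)$. For $K\ge2$, call $r\in[1,N]$ {\em $K$-regular} if
\begin{align}
t(r')&\le K(r'/r)^\beta\,t(r)\quad\mbox{for all }r'\le r,\label{R1}\\
\sum_{k\ge r}\theta(k)t(k)&\le Kr^{-d}.\label{R2}
\end{align}
Note that (\ref{R2}) implies $\Theta(r)\le K/(r^dt(r))$. {\em Regular} means $O(1)$-regular. Where $K$ is displayed, constants do not depend on it. It will matter that all losses are polynomial in $K$.

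\begin{lemma}\label{L:cross}
Let $r$ be $K$-regular.

(i) Every $r'\in[\max(1,r/K),r]$ is $K^C$-regular.

(ii) $P(T(Q_r,V\setminus Q_{2r})\le u)\le K^Cu/t(r)$ for all $u>0$.
\end{lemma}
\begin{proof}
(i) Since $t(r')\gtrsim t(r)/K$, condition (\ref{R1}) passes to $r'$. For $R\in[r',r]$, apply (\ref{rate}) with smaller radius $r/K^{C'}$, where $C'$ is large. This gives $\vartheta(R)t(R)\le K^Cr^{-d}$. Summing over $O(\log K)$ dyadic ranges gives (\ref{R2}). Note that (i) can be used with any fixed power of $K$ in place of $K$.

(ii) Let $\eps=K^{-C'}$ with $C'$ large. By (i), the edges of length at least $\eps r$ that touch $Q_{2r}$ have total rate at most $K^C/t(r)$. So we may assume $\eps r>1$, and need only bound the probability $p$ of a crossing of weight at most $u$ by edges shorter than $\eps r$.

Stopped on leaving $Q_{2r}$, such a crossing lies in $Q_{3r}$. For each integer $j\in[0,r]$ it has two vertices whose distance is in $[j,j+\eps r]$. Cover $Q_{3r}$ by $O(\eps^{-d})$ balls of radius $\eps r$. Some two of these balls, with centers at distance within $3\eps r$ of $j$, are joined by a path of weight at most $u$ with probability $\gtrsim p\eps^{2d}$. By (F1), the difference $z$ of their centers satisfies
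\[ ET(0,z)\le D:=Cu/(p\eps^{2d})+2t(\eps r). \]
Adding $z$ to a reflection of itself, and using the symmetries of the cube, gives $ET(0,\pm2|z|e_i)\le2D$ for each $i$. As $j$ was arbitrary, every $x\in Q_r$ is within $7\eps r$ of a sum of $d$ such vectors. Hence $ET(0,x)\lesssim D$ on $Q_r$. Using the covering again and (F1), we get $t(r)\lesssim D\log(2/\eps)$. For large $C'$, condition (\ref{R1}) lets us absorb the term $t(\eps r)$ into the left side, and $p\le K^Cu/t(r)$ follows.
\end{proof}

If all scales are regular, then
\begin{equation}\label{point}
ET(0,x)\asymp t(|x|).
\end{equation}
For $|x|\ge3$ use (ii) with $r=|x|/3$. For $1\le|x|\le2$ use $ET(0,x)\ge1/\Theta(1)\gtrsim t(1)$.

\paragraph{Skeletons.}
Given $r\ge1$, fix a set of centers, including $0$, such that the balls $Q(z,r)$ cover $V$ with bounded overlap. Consider a self-avoiding path from $0$, and put $z_0=0$. Follow it until it first leaves $Q(z_0,2r)$, and choose a center $z_1$ within $r$ of the exit vertex. Continue until it leaves $Q(z_1,2r)$, and so on. This gives an {\em $r$-skeleton} $z_0,\dots,z_j$, with steps $|z_i-z_{i-1}|>r$, and the path ends in $Q(z_j,2r)$.

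Let $p_u(z,z')$ be the probability that some path of weight at most $u$ starts in $Q(z,r)$ and first leaves $Q(z,2r)$ at a vertex of $Q(z',r)$. The pieces of our path are edge-disjoint, so by (F4) these probabilities may be multiplied to give upper bounds.

\begin{lemma}\label{L:speed}
Let $r$ be regular, and let $\tT$ be passage time using only edges shorter than $r$. For $R\ge Cr$,
\begin{equation}\label{speed}
P\big(\tT(0,Q_R^c)\le\gamma\,t(r)R/r\big)\le e^{-\gamma R/r}\le1/2 .
\end{equation}
If $r\le N/8$, this also holds on $\ZZ^d$ with the same rates for these edges. For $r\le R\le N$,
\begin{equation}\label{speed2}
t(R)\gtrsim\min\Big(\frac Rr\,t(r),\ \frac1{R^d\Theta(r)}\Big).
\end{equation}
\end{lemma}
\begin{proof}
A path of short edges leaving $Q_R$ has an $r$-skeleton with steps at most $4r$, and so with at least $j=\lfloor R/4r\rfloor-1$ steps. If its weight is at most $ju/2$, then at least half of its first $j$ pieces have weight at most $u$. By Lemma \ref{L:cross}(ii) this has probability at most $C^j(Cu/t(r))^{j/2}\le e^{-j}$ when $u=\gamma t(r)$. Each crossing event involves only a ball of radius $3r$, so the argument applies on $\ZZ^d$.

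Independently, with probability $\gtrsim1$, all other edges touching $Q_R$ have weight exceeding $1/(R^d\Theta(r))$. This bounds $t(2R)$ from below and gives (\ref{speed2}) for $Cr\le R\le N/4$. The other cases follow by monotonicity.
\end{proof}

Write $\rho_u=\max\{|x|:T(0,x)\le u\}$.

\begin{lemma}\label{L:confine}
There is a constant $C_1$ such that if $r$ is $K$-regular, $r\ge K^{C_1}$ and $u\le t(r)/K^{C_1}$, then
\[ G(u)\le r^d/K,\qquad E[t(\rho_u);\,\rho_u>r]\le u/K . \]
\end{lemma}
\begin{proof}
Use $r'$-skeletons, where $r'=r/K^{C'}$. We choose $C'$ large and then $C_1$ larger. If $|z-z'|\ge4r'$, a piece from $z$ to $z'$ ends with an edge that touches $Q(z,2r')$ and has length at least $|z-z'|/4$. So for $R\ge4r'$,
\begin{equation}\label{far}
\sum_{z':\,|z-z'|\ge R}p_u(z,z')\,t(|z-z'|)\lesssim u\,(r')^d\sum_{k\ge R/4}\theta(k)t(k).
\end{equation}
Together with Lemma \ref{L:cross} this gives a constant $C''$, depending on $C'$, such that for every $z$
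\[ \sum_{z'}p_u(z,z')\,t(|z-z'|)\le K^{C''}u,\qquad\sum_{z'}p_u(z,z')\le q:=K^{C''-C_1}. \]
Summing over skeletons gives $G(u)\lesssim(r')^d\sum_{j\ge0}q^j$, which proves the first claim.

If $\rho_u>r$, there is a path of weight at most $u$ whose skeleton has $j\ge1$ steps of total length at least $\rho_u/2$. Then $t(\rho_u)\lesssim j\sum_it(|z_i-z_{i-1}|)$. For $j=1$ use (\ref{far}) with $R=r/2$. We obtain
\[ E[t(\rho_u);\,\rho_u>r]\lesssim K^{C-dC'}u+K^{C''}u\sum_{j\ge2}j^2q^{j-1}, \]
where $C$ does not depend on $C'$. This proves the second claim.
\end{proof}

The next lemma says that any scale with a substantial calling rate increases the speed by a definite factor. Put $g(k)=ET(0,ke_1)$. By subadditivity, $g(2^i)/2^i$ is nonincreasing in $i$.

\begin{lemma}\label{L:gain}
Suppose all scales are regular. Given $\eta>0$, there are $\eta'>0$ and a power of two $j$ with the following property. If $R\in[j,N/8]$ is a power of two and $\vartheta(R)\ge\eta/(R^dt(R))$, then
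\[ g(4R)\le(1-\eta')\,j\,g(4R/j). \]
\end{lemma}
\begin{proof}
Put $X=T(0,4Re_1)$ and $\Gamma=jg(4R/j)$. Then $\Gamma\ge g(4R)\gtrsim t(R)$ by (\ref{point}). By (F1) and (F2), $E(X-\Gamma)^+\le C\Gamma/\sqrt j$.

Using (\ref{R1}), fix $\eps<1/4$ such that $2t(6\eps R)+\eps t(R)\le\Gamma/100$ whatever $j$ is. Take $j\ge1/\eps$. Let $B$ be the set of agents within $2\eps R$ of the segment $[R,2R]e_1$. The edges from $Q_{\eps R}$ to $B$ have total rate $\gtrsim(\eps R)^d\eps^{d-1}\vartheta(R)\ge\eta\eps^{2d-1}/t(R)$. The item covers $Q_{\eps R}$ by time $2t(\eps R)$ with probability at least $1/2$. So it meets $B$ by time $\Gamma/100$ with probability at least some $p>0$ that does not depend on $j$.

From any point of $B$, the mean time to $4Re_1$ is at most $t(6\eps R)+\frac34\Gamma\le0.76\,\Gamma$. Markov's inequality now gives $P(X\le0.81\,\Gamma)\ge p/20$. Therefore $EX\le\Gamma(1+C/\sqrt j-p/200)$, and we take $j$ large.
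\end{proof}

\section{Receipt times within the window}\label{S:window}
\subsection{Time measured from a random agent}
Let the source $Z$ and another agent $Y$ be independent and uniform on $V$. Put
\[ H_x=T(Z,x)-T(Z,Y),\qquad m(s)=P(|H_0|\le s). \]
The field $(H_x)$ is translation invariant in law, and $H_0$ is distributed as the difference between the receipt times of two independent uniform agents. So $H_0$ is symmetric, its only atom has mass $1/n$ at $0$, and
\[ m_+(s):=P(0<H_0\le s)=\tfrac12(m(s)-1/n). \]
If $p_i$ is the proportion of agents informed during $[is,(i+1)s)$, then $m(s)\ge E\sum p_i^2$. For $k\ge1$, Cauchy--Schwarz gives $m(ks)\lesssim kE\sum p_i^2$. Since also $m(2t(N))\ge1/2$, we have
\begin{equation}\label{msub}
m(ks)\lesssim k\,m(s)\quad(k\ge1),\qquad\qquad m(s)\gtrsim s/t(N)\quad(s\le t(N)).
\end{equation}

We want to restart the process at time $T(Z,Y)-L$. This is not a stopping time, but it becomes one after we reveal the neighborhood of $Y$.

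\begin{lemma}\label{L:restart}
Let $L>0$ and $A=\{x:H_x\le-L\}$. There is a copy $T'$ of $T$, independent of $A$, such that for each $x$
\begin{equation}\label{restart}
P\big(\min((H_x+L)^+,2L)\ne\min(T'(A,x),2L)\big)\le3G(3L)/n .
\end{equation}
For $R\ge1$,
\begin{equation}\label{near}
P(0<\dist(0,A)\le R)\lesssim m(L+t(R)).
\end{equation}
If $r$, $K$ and $u=3L$ satisfy the hypotheses of Lemma \ref{L:confine}, then
\begin{equation}\label{tail}
P(\dist(0,A)>r,\ T'(A,0)\le2L)\lesssim m(L)/K .
\end{equation}
\end{lemma}
\begin{proof}
Reveal $Y$, $Z$, the set $B=\{y:T(Y,y)\le L\}$, and the weights of all edges touching $B$. The other weights keep their original law. If $Z\in B$, which has probability $G(L)/n$, take any independent $T'$. Otherwise, splitting a path at its first entry to $B$,
\[ \tau:=T(Z,Y)-L=\min_{x\notin B,\ y\in B}\big\{T_{V\setminus B}(Z,x)+(\xi_{xy}+T(y,Y)-L)\big\}, \]
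where $T_{V\setminus B}$ uses only paths avoiding $B$. Each term $\xi_{xy}+T(y,Y)-L$ is positive and already revealed. So $\tau$ is a stopping time for the spread from $Z$ in $V\setminus B$. Almost surely no point of $B$ is informed by time $\tau$, so the state of that process at $\tau$ is $A$.

The residual weights at time $\tau$ of the edges that neither touch $B$ nor lie inside $A$ are independent, with the original rates. Give all other edges fresh weights. This defines $T'$, independent of $(A,B)$. The two quantities in (\ref{restart}) agree unless $T(B,x)\le2L$ or $T'(B,x)\le2L$. The first event implies $T(Y,x)\le3L$, which has probability $G(3L)/n$. The second also has probability $G(3L)/n$, by the Markov property of the spread from $Y$ at time $L$. This proves (\ref{restart}).

Suppose $0<\dist(0,A)\le R$. Either $-L<H_0\le0$, or at time $T(Z,Y)$ agent $0$ is uninformed and within $R$ of an informed agent. In the latter case $H_0\le2t(R)$ with conditional probability at least $1/2$. This proves (\ref{near}).

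The event in (\ref{tail}) implies $r<\dist(0,A)\le\rho$, where $\rho$ is the radius $\rho_{3L}$ for $T'$. By independence, (\ref{near}) and (\ref{msub}), its probability is $\lesssim L^{-1}m(L)\,E[t(\rho);\rho>r]$. Apply Lemma \ref{L:confine}.
\end{proof}

\subsection{Receipt times do not bunch}
By (\ref{msub}), $m$ grows at most linearly. We need the reverse inequality in two opposite situations.

\begin{proposition}\label{P:smooth}
Let $1\le r_1\le r_2\le N$, with all scales in $[r_1,r_2]$ regular. Assume one of the following.

(A) $t(r)\asymp(r/r_1)t(r_1)$ on $[r_1,r_2]$, and $\Theta(r_1)\lesssim1/(r_2^dt(r_2))$.

(B) $r_1=1$, $r_2=N$, and $t(R)\lesssim(R/r)^\sigma t(r)$ for $1\le r\le R\le N$, with a constant $\sigma<1$.

\noindent Then $m(t(r_2))/t(r_2)\gtrsim m(t(r_1))/t(r_1)$.
\end{proposition}

The proof occupies the rest of this section. For $t(r_1)\le s\le t(r_2)$ put
\[ D=\min\big(s/t(r_1),\,t(r_2)/s\big),\qquad K=D^\zeta,\qquad L=K^{1/2}s, \]
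where $\zeta>0$ is a small constant. Call a quantity {\em negligible} if it is $O(K^{-1/4}m(s))$. It suffices to show that, for large $D$,
\begin{equation}\label{double}
m(2s)\ge2m(s)-\mbox{negligible}.
\end{equation}
Indeed, the numbers $K^{-1/4}$ have bounded sum over $s=2^it(r_1)$, so we can multiply these inequalities. For the boundedly many $i$ at which $D$ is not large, use $m(2s)\ge m(s)$.

Let $r$ be the least integer with $t(r)\ge3K^{C_1}L$. For small $\zeta$ and large $D$, (\ref{tsub}) gives
\[ t(r)\asymp K^{C_1}L,\qquad r/r_1\ge D^{1/2},\qquad r_2/r\ge D^{1/2}. \]
So Lemmas \ref{L:confine} and \ref{L:restart} apply. With $A$ and $T'$ as in Lemma \ref{L:restart}, the following are negligible.

\smallskip\noindent{\bf (N1)} The error in (\ref{restart}), and $1/n$. Indeed $1/n\le G(3L)/n\le(r/N)^d\le D^{-1/2}r/N$, whereas $m(s)\gtrsim s/t(N)\gtrsim K^{-C_1-1}r/N$.

\smallskip\noindent{\bf (N2)} The probability in (\ref{tail}), since $m(L)\lesssim K^{1/2}m(s)$.

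\smallskip\noindent{\bf (N3)} The probability of any subevent of $\{0<\dist(0,A)\le r\}$ whose conditional probability given $A$ is $O(1/D)$. Indeed, by (\ref{near}) the larger event has probability $O(K^{C_1+1}m(s))$.

\smallskip
By (N1), inequality (\ref{double}) will follow from
\begin{equation}\label{goal}
P(s<|H_0|\le2s)\ge P(0<|H_0|\le s)-\mbox{negligible}.
\end{equation}
By symmetry we may use either sign of $H_0$.

\subsection{Case (B): long calls at every scale}
Put $k=K^\eps$ for a small constant $\eps$, and let $r_0\le r$ be the least integer with $t(r_0)\ge L/k$. Then $t(r_0)\asymp L/k$ and $r_0\gtrsim D$. Write $S(u)=P(T'(A,0)>u\mid A)$. If $0<\dist(0,A)\le r_0$, then $S(L)\le2e^{-\gamma k}$ by (F1). By (N3) such $A$ contribute negligibly to $P(T'(A,0)>L)$.

Now suppose $\dist(0,A)>r_0$. Take $r'=r_0/k^{C'}$, which is at least $1$ for small $\eps$. By (B),
\[ t(r')\,r_0/r'\gtrsim k^{C'(1-\sigma)-1}L. \]
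So for large $C'$, (\ref{speed}) shows that with probability at least $1/2$, edges shorter than $r'$ cannot lead from $0$ out of $Q_{r_0}$ in time $2L$. The other edges touching $Q_{r_0}$ have total rate $\lesssim r_0^d\Theta(r')\le k^C/L$, by regularity of $r'$. Hence $S(2L)\ge\exp(-k^C)\ge\exp(-K^{1/4})$ for small $\eps$. Two uses of (F3) give
\[ S(L+s)-S(L+2s)\ge\frac{S(L+s)}{S(L)}\big(S(L)-S(L+s)\big) \]
and
\[ \frac{S(L+s)}{S(L)}\ge S(2L)^{s/L}\ge1-K^{-1/4}. \]
Averaging over $A$ and using (\ref{restart}) proves (\ref{goal}).

\subsection{Case (A): a range with few calls}
Put $\ell=t(r_1)$, $J=r/r_1$ and $\eps=J^{-1/5}$, so that $t(r)\asymp\ell J$. We first need a shape theorem that is uniform in the rates.

\begin{lemma}\label{L:shape}
There is a norm $\mu$ on $\mathbb{R}^d$, with $\mu(x)\asymp\ell|x|/r_1$, such that with probability $1-O(1/D)$
\[ |T(0,x)-\mu(x)|\le C\eps\,t(r)\ \mbox{ for all }x\in Q_r,\qquad T(0,V\setminus Q_r)>3L . \]
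\end{lemma}
\begin{proof}
Let $\tT$ be passage time on $\ZZ^d$ using edges shorter than $r_1$, coupled with $T$ near $0$. On the torus, $Q_{r_1}$ is covered from $0$ by time $4\ell$ with probability at least $3/4$. By (\ref{speed}) and (A), with probability at least $3/4$ every path from $0$ of weight at most $4\ell$ stays in $Q_{Cr_1}$ and uses only short edges. So by (F1) the mean covering time of $Q_{r_1}$ for $\tT$ is at most $8\ell$. The subadditive function $h(x)=E\tT(0,x)$ therefore satisfies $h(x)\lesssim\ell(1+|x|/r_1)$. By (\ref{speed}), $h(x)\gtrsim\ell|x|/r_1$ for $|x|\ge Cr_1$.

For concentration we use the martingale of \cite{A2}. Fix $x$, write $f(B)=E\tT(B,x)$, and let $B_u$ be the informed set at time $u$. Then $u+f(B_u)$, stopped when $x$ is informed, is a martingale. Its jumps are downward and of size at most $8\ell$, because $f(B)\le E\tT(B,z)+f(B\cup\{z\})$. The jumps compensate a unit drift, so the predictable variance grows at rate at most $8\ell$. A martingale started at $0$, with jumps bounded by $\delta$ and predictable variance bounded by $v$, reaches absolute value $y$ with probability at most $2\exp(-y^2/(2v+2\delta y))$ \cite[Appendix B]{SW}. Applying this up to time $h(x)+y$ gives
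\[ P(|\tT(0,x)-h(x)|>y)\le2\exp\Big(-\frac{\gamma y^2}{\ell\,(h(x)+y)}\Big). \]

Put $u_0=\ell J^{1/2}$ and fix a large $C'$. Apply the last bound to all pairs in an $r_1$-net of $Q_{C'r}$, which has $O(J^d)$ points. Apply (F1) to cover the ball of radius $r_1$ about each net point. Outside probability $Ce^{-J^\gamma}$ we get
\begin{equation}\label{conc}
|\tT(y,z)-h(z-y)|\le\eps\,(h(z-y)+u_0)\qquad\mbox{for all }y,z\in Q_{C'r}.
\end{equation}

Let $\mu$ be the norm whose ball of radius $u_0$ is the convex hull of $F=\{x:h(x)\le u_0\}$. The bounds on $h$ give $\mu(x)\asymp\ell|x|/r_1$. Write $x\in Q_r$ as $\sum_{i=0}^d\lambda_ix_i$, with $x_i\in F$, $\lambda_i\ge0$ and $\sum\lambda_i=\mu(x)/u_0$. Rounding down the $\lambda_i$ shows $h(x)\le\mu(x)+Cu_0$. Then (\ref{conc}) gives $\tT(0,x)\le\mu(x)+C\eps t(r)$.

By (\ref{speed}), outside probability $e^{-\gamma J}$ all paths from $0$ of weight at most $2\max_{Q_r}\mu$ stay in $Q_{C'r}$. This includes the optimal path to $x$. By (\ref{conc}), each of its edges has weight at most $2\eps u_0$. Cut it into pieces with weights between $(1-4\eps)u_0$ and $(1-2\eps)u_0$, the last possibly lighter. By (\ref{conc}), each piece has displacement in $F$. So $\mu(x)\le u_0+\tT(0,x)/(1-4\eps)$, which is the required lower bound on $\tT(0,x)$. Also, by (\ref{speed}), $\tT(0,Q_r^c)>\gamma t(r)>3L$ outside probability $e^{-\gamma J}$.

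These conclusions hold for $T$ unless some edge of length at least $r_1$ touching $Q_{C'r}$ has weight $O(t(r))$. By (A), this has probability $O((r/r_2)^d)=O(1/D)$.
\end{proof}

Lift $A$ to a periodic subset of $\ZZ^d$. Let $X$ be the $\mu$-distance to $A$ from an independent uniform point of $[0,1)^d$. For small $\zeta$, both $\eps t(r)$ and $\ell$ are much smaller than $\Delta:=s/K$. Also $\mu(x)>3L$ for $|x|>r$. So Lemma \ref{L:shape} for $T'$, with (N2) and (N3), shows that outside an event of negligible probability
\begin{equation}\label{TX}
|\min(T'(A,0),2L)-\min(X,2L)|\le\Delta .
\end{equation}

The finite part of the law of $X$ has a density $f$ with $f(u)/u^{d-1}$ nonincreasing. This is Kneser's property of parallel volumes \cite{Kn}, whose proof is short. Since $A$ is translation invariant in law, $X$ is distributed as the distance to $A$ from a uniform point of the continuous torus. Assign each point of $\mathbb{R}^d$ to its lexicographically first $\mu$-nearest point of $A$. By the triangle inequality, the cell of each $z\in A$ is star-shaped about $z$. The claim follows by using polar coordinates in each cell.

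Consequently
\[ P(L-s-\Delta\le X\le L+\Delta)\le\big(1+O(K^{-1/2})\big)\,P(L-2s+\Delta\le X\le L-s-\Delta). \]
By (\ref{restart}) and (\ref{TX}), up to negligible errors the left probability is at least $P(-s\le H_0<0)$ and the right one is at most $P(-2s\le H_0<-s)$. This proves (\ref{goal}) and completes the proof of Proposition \ref{P:smooth}.

\section{Analysis of the rank-based reward game}\label{S:game}
\subsection{The marginal value of a call}
Define
\[ v(x)=E[(-H_x)^+;\,H_0>0],\qquad\varphi(s)=s\,m(s),\qquad\psi(r)=\varphi(t(r)), \]
and let $\bar v(k)$ be the average of $v$ over $S_k$. By (\ref{msub}) and (\ref{tsub}),
\begin{equation}\label{phi}
\varphi(ks)\lesssim k^2\varphi(s),\qquad\psi(kr)\lesssim k^2\psi(r)\quad(k,r\ge1),\qquad\psi(N)\asymp t(N).
\end{equation}

\begin{lemma}\label{L:foc}
An equilibrium exists. In every equilibrium $\theta\ne0$, and
\begin{align}
\bar v(k)&\lesssim c(k)\quad\mbox{for all }k,\label{E1}\\
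\psi(k)&\gtrsim c(k)\quad\mbox{whenever }\theta(k)>0.\label{E2}
\end{align}
\end{lemma}
\begin{proof}
If nobody calls, \ego\ can be among the first two to learn every item at arbitrarily small cost. So $\theta=0$ is not an equilibrium.

Let \ego\ be at $0$ and use $\theta'$, while the others use $\theta\ne0$. Given $Z\ne0$, let $T_x$ be the receipt times with \ego\ removed, and let $T^{(j)}$ be the $j$'th smallest. These are finite, since a finite connected transitive graph has no cut vertex. Removing \ego\ changes nothing before he is informed. So, given these times, his rank exceeds $j$ with probability
\[ \exp\Big(-\sum_{x\ne0}\frac{\theta'(|x|)}{|S_{|x|}|}\,(T^{(j)}-T_x)^+\Big). \]
His reward is $\RR(1/n)-\sum_j\Delta_j1_{(\mathrm{rank}>j)}$, where $\Delta_j=\RR(j/n)-\RR((j+1)/n)\asymp1/n$. Its mean is therefore concave in $\theta'$. The derivative in $\theta'(k)$ at $\theta'=\theta$ is
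\[ D_k(\theta)=\frac1{|S_k|}\sum_{x\in S_k}\sum_j\Delta_j\,E[(T^{(j)}-T_x)^+;\,\mathrm{rank}>j]\asymp\bar v(k), \]
because replacing each $\Delta_j$ by $1/n$ gives exactly $\bar v(k)$. By concavity, $\theta$ is an equilibrium if and only if $D_k(\theta)\le c(k)$ for all $k$, with equality when $\theta(k)>0$. This gives (\ref{E1}).

The functions $u_k=D_k/c(k)$ are positive and homogeneous of degree $-1$. They are continuous on $\theta\ne0$, as are the jump probabilities and mean holding times of the spreading process. On the simplex $\sum\theta(k)=1$, put $\bar u=\sum\theta(k)u_k$ and map $\theta$ to the normalization of $\theta(k)+(u_k-\bar u)^+$. Brouwer's theorem gives a fixed point. There $u_k\le\bar u$ for all $k$, with equality on the support, since otherwise $u_k>\bar u$ throughout the support. Then $\bar u\theta$ is an equilibrium.

For (\ref{E2}) it suffices to show $v(x)\lesssim\psi(|x|)$. Put $t=t(|x|)$. Then
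\[ v(x)\le t\,m(t)+\sum_{j\ge0}2^{j+1}t\;P\big(0<-H_x\le2^{j+1}t,\ H_0-H_x>2^jt\big). \]
Condition on $Y$ and on the informed set at the time $x$ is informed. In the residual weights, the first event is decreasing and the second is increasing. The second has conditional probability at most $2e^{-2^j/3}$ by (F1). By (F4), the $j$'th probability is at most $2e^{-2^j/3}m(2^{j+1}t)$. Now sum using (\ref{msub}).
\end{proof}

From now on $\theta$ is an equilibrium.

\subsection{The smallest scale}
\begin{lemma}\label{L:base}
We have $t(1)\asymp1/\Theta(1)$ and $\psi(1)\asymp1$, and $\theta(k)>0$ for some $k\le C$.
\end{lemma}
\begin{proof}
Put $s=1/\Theta(1)\le t(1)$. Lemma \ref{L:long} with $r=1/2$ gives
\begin{equation}\label{crude}
t(R)\lesssim\log(4R)/\vartheta(R).
\end{equation}
Some power of two $R$ has $\vartheta(R)\gtrsim\Theta(1)/\log N$. Hence $t(N)\lesssim Ns\log^2N$, and $m(s)\gtrsim1/(N\log^2N)$. As $d\ge2$, this is much larger than $1/n$.

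For a fixed set $A\not\ni0$, the function $-\log P(T(A,0)>u)$ is convex by (F3). It is $0$ at $u=0$ and at most $1$ at $u=s$. So $P(T(A,0)\le s/4)\le\frac12P(T(A,0)\le s)$. Applied at time $T(Z,Y)$, this gives $m_+(s/4)\le\frac12m_+(s)$. Thus $P(-s<H_{e_1}\le-s/4)\gtrsim m(s)$.

Use Lemma \ref{L:restart} with $L=s$. Comparison with a Yule process gives $G(3s)\le e^3$, so $P(0<T'(A,e_1)\le3s/4)\gtrsim m(s)$. On this event one of the agents $0,e_1$ is reached by time $3s/4$ along a path avoiding the other, and the other is not in $A$. For either assignment of these roles, independently and with probability $e^{-1}$, all edges at the other agent have weight exceeding $s$. By (\ref{restart}) and translation invariance, $v(e_1)+v(-e_1)\gtrsim s\,m(s)$. So (\ref{E1}) gives $\varphi(s)\lesssim1$.

If $\vartheta(R)>0$, then (\ref{E2}) and (\ref{phi}) give $c(R)\lesssim\psi(R)\lesssim(t(R)/s)^2$. By (\ref{crude}),
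\[ \vartheta(R)\lesssim\Theta(1)\,R^{-a/2}\log(4R). \]
The right side is summable over powers of two, so some $R\le C$ has $\vartheta(R)\gtrsim\Theta(1)$. Then (\ref{crude}) gives $t(1)\lesssim s$, and so $\psi(1)\lesssim1$. Finally $\psi(1)\gtrsim\psi(R)\gtrsim1$.
\end{proof}

\subsection{News travels quickly at every scale}
We first show that if passage times at a regular scale were too long, calls at that scale would be worth more than they cost.

\begin{lemma}\label{L:value}
If $K\ge C$, $r$ is $K$-regular and $r\ge K^{C_1}$, then $\psi(r)\le K^Cc(r)$.
\end{lemma}
\begin{proof}
Put $L=t(r)/(3K^{C_1})$. By (\ref{R1}), we can choose $r'=r/K^C$ with $t(r')\le L/K$. A ball of radius $r'$ is then covered from its center by time $L/2$, except with probability $2e^{-K/6}$. Let $C_2$ be a large constant.

First suppose $r\le N/K^{C_2}$, and use Lemma \ref{L:restart}. Since $m(L)\gtrsim L/t(N)\gtrsim K^{-C_1}r/N$,
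\[ 1/n\le G(3L)/n\le(r/N)^d\lesssim K^{C_1-C_2}m(L). \]
By (\ref{restart}) and (\ref{tail}),
\[ P(0<\dist(0,A)\le r,\ T'(A,0)>L)\ge m_+(L)-O(m(L)/K)\ge m(L)/3 . \]
Let $z$ be a point of $A$ nearest to $0$, chosen as a function of $A$. By (\ref{near}), the probability that $0<\dist(0,A)\le r$ but $Q(z,r')$ is not covered from $z$ by time $L/2$ is $O(e^{-K/6}K^{C_1}m(L))$. Hence
\[ \sum_{x\in Q_{2r}}P(T'(A,x)\le L/2,\ T'(A,0)>L)\ge(r')^dm(L)/4 . \]
Use (\ref{restart}) for each $x$. If $C_2$ is large, we get
\[ \sum_{x\in Q_{2r}}v(x)\ge\frac L2\sum_{x\in Q_{2r}}P(H_x\le-L/2,\ H_0>0)\gtrsim(r')^d\varphi(L). \]
The left side is $O(r^dc(r))$ by (\ref{E1}). So $\varphi(L)\le K^Cc(r)$, and (\ref{phi}) gives the claim.

Now suppose $r>N/K^{C_2}$. By Lemma \ref{L:confine}, $G(L)\le n/K$. So with probability at least $1/2$, the ball $Q(Z,r')$ is covered by time $L/2$ and at most half of the agents are informed by time $L$. With $X,X'$ independent uniform agents,
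\[ c(N)\gtrsim\frac1n\sum_xv(x)=E\big[(T(Z,Y)-T(Z,X))^+;\,T(Z,X')>T(Z,Y)\big]\gtrsim L\,(r'/N)^d . \]
Thus $\psi(r)\le t(r)\le K^Cc(N)$, and $c(N)\le K^Cc(r)$ by (\ref{costs}).
\end{proof}

\begin{proposition}\label{P:upper}
For $1\le r\le N$,
\begin{equation}\label{upper}
\psi(r)\lesssim c(r),\qquad\sum_{k\ge r}\theta(k)t(k)\lesssim r^{-d},\qquad\Theta(r)\lesssim\frac1{r^dt(r)} .
\end{equation}
Every scale $r$ with $\psi(r)\gtrsim c(r)$ is regular.
\end{proposition}
\begin{proof}
Let $M$ be the maximum of $\psi/c$ on $[1,N]$. It is attained at an integer $r_*$. By (\ref{phi}) and (\ref{costs}), for $1\le R\le N$ and $r'\le R$,
\begin{equation}\label{ratio}
\frac{t(r')}{t(R)}\lesssim\Big(\frac{\psi(r')}{\psi(R)}\Big)^{1/2}\lesssim\Big(\frac{Mc(R)}{\psi(R)}\Big)^{1/2}\Big(\frac{r'}R\Big)^\beta .
\end{equation}
Suppose $M$ is large. We show that $r_*$ is $(\log M)^C$-regular. Taking $R=r_*$ in (\ref{ratio}) gives (\ref{R1}) with a constant in place of $K$.

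If $\vartheta(R)>0$, then $\psi(R)\gtrsim c(R)$ by (\ref{E2}). So (\ref{ratio}) lets us apply (\ref{rate}) with smaller radius $R/M^C$, and
\begin{equation}\label{polyM}
\vartheta(R)\,t(R)\le M^{C_3}R^{-d}
\end{equation}
for a constant $C_3$. The dyadic ranges with $R\ge M^{C_3}r_*$ thus contribute $O(r_*^{-d})$ to the sum in (\ref{R2}). For the $O(\log M)$ ranges with $r_*\le R<M^{C_3}r_*$, take $r'=r_*/(\log M)^{2/\beta}$. Then $\log(2R/r')\lesssim\log M$ and $t(r')\lesssim t(R)/\log^2M$. So (\ref{rate}) gives $\vartheta(R)t(R)\le(\log M)^Cr_*^{-d}$. This proves the claimed regularity.

By Lemma \ref{L:base} and (\ref{phi}), $M\le\psi(r_*)\lesssim r_*^2$. So Lemma \ref{L:value} applies at $r_*$ with $K=(\log M)^C$. It bounds $M$ by a fixed power of $\log M$, and therefore $M\lesssim1$.

With $M$ bounded, the argument for (\ref{polyM}) gives $\vartheta(R)t(R)\lesssim R^{-d}$ for all $R\ge1$. Summing proves (\ref{upper}). The last assertion follows from (\ref{ratio}).
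\end{proof}

\subsection{Ranges with few calls}
\begin{lemma}\label{L:gap}
Let $1\le r_1\le r_2\le N$. Suppose $\psi(r_1)\gtrsim c(r_1)$ and $\Theta(r_1)\lesssim1/(r_2^dt(r_2))$. Then
\[ \psi(r_2)\gtrsim(r_2/r_1)^2\,c(r_1). \]
\end{lemma}
\begin{proof}
Let $\eps$ be a small constant. The claim is trivial if $\eps r_2<r_1$. Otherwise, since $r_1$ is regular, (\ref{speed2}) gives
\[ t(r_2)\ge t(\eps r_2)\gtrsim\min\big(\eps(r_2/r_1)t(r_1),\ \eps^{-d}t(r_2)\big), \]
with a constant independent of $\eps$. For small $\eps$ the first term must be the smaller. So $t(r_2)\gtrsim(r_2/r_1)t(r_1)$, and (\ref{tsub}) gives $t(r)\asymp(r/r_1)t(r_1)$ throughout $[r_1,r_2]$. These scales satisfy (\ref{R1}) because $r_1$ does and $\beta\le1$. They satisfy (\ref{R2}) by (\ref{upper}). Proposition \ref{P:smooth}(A) now gives $\psi(r_2)\gtrsim(t(r_2)/t(r_1))^2\psi(r_1)$.
\end{proof}

\subsection{Subquadratic costs: proof of Theorem \ref{T1}}
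By (\ref{upper}), $\psi(r_2)\lesssim(r_2/r_1)^bc(r_1)$. As $b<2$, the hypotheses of Lemma \ref{L:gap} force $r_2/r_1$ to be bounded. We use this twice.

First let $\theta(k)>0$. Put $r_1=k+1$, and let $r_2$ be the next distance in the support of $\theta$, or $N$ if there is none. Then $\Theta(r_1)=\Theta(r_2)$, so the hypotheses hold by (\ref{E2}) and (\ref{upper}). Together with Lemma \ref{L:base}, this shows that every $r\in[1,N]$ is within a bounded factor of the support. Hence
\begin{equation}\label{psic}
\psi(r)\asymp c(r),\qquad1\le r\le N,
\end{equation}
and all scales are regular.

Second, take $r_1=r$ and $r_2=Cr\le N$, with $C$ large. The inequality $\Theta(r)\le1/(r_2^dt(r_2))$ must then fail. With (\ref{upper}), this gives
\begin{equation}\label{Thetat}
\Theta(r)\asymp\frac1{r^dt(r)},\qquad1\le r\le\gamma N .
\end{equation}

It remains to find $t(r)$. By (\ref{upper}) and (\ref{Thetat}), $\Theta(Cr)\le\Theta(r)/2$ for $r\le\gamma N$ and a large constant $C$. So for each power of two $r\le\gamma N$, the interval $[r,Cr]$ contains a power of two $R$ with $\vartheta(R)\gtrsim1/(R^dt(R))$. By Lemma \ref{L:gain}, the nonincreasing sequence $g(2^i)/2^i$, $2^i\le N/2$, drops by a fixed factor over every block of $C$ consecutive indices. By (\ref{point}), hypothesis (B) of Proposition \ref{P:smooth} holds. Thus $m(t(1))/t(1)\lesssim1/t(N)$, and by (\ref{msub})
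\begin{equation}\label{linear}
m(s)\asymp s/t(N),\qquad t(1)\le s\le t(N).
\end{equation}

Now (\ref{psic}) reads $t(r)^2/t(N)\asymp c(r)$. So $t(N)\asymp c(N)$ and $t(r)\asymp\sqrt{c(r)c(N)}$. Substituting in (\ref{Thetat}), (\ref{upper}) and (\ref{point}) gives the claims about $\Theta$ and $ET(0,x)$.

The cost is at least $\Theta(1)\asymp c(N)^{-1/2}$. It is at most
\[ \sum_{i\ge0}\Theta(2^i)\,c(2^{i+1})\lesssim c(N)^{-1/2}\sum_{i\ge0}2^{-i(d-b/2)}\lesssim c(N)^{-1/2}. \]
Finally $Ew\le t(N)$, while $P(w\le s)\le2m(s)$. Taking $s=\gamma t(N)$ in (\ref{linear}) gives $Ew\gtrsim t(N)$. \qed

\subsection{Quadratic and larger costs: proof of Theorem \ref{T2}}
Let $k$ be the largest distance in the support of $\theta$. Lemma \ref{L:gap} with $r_1=k+1$ and $r_2=N$ gives $\psi(N)\gtrsim(N/k)^2c(k)\gtrsim N^2$. By (\ref{phi}) and Lemma \ref{L:base}, $\psi(r)\lesssim r^2$ for all $r\ge1$. Hence $t(N)\asymp N^2$. Also $1\gtrsim\psi(1)\gtrsim t(1)^2/t(N)$ by (\ref{msub}), so $t(1)\lesssim N$. Two uses of (\ref{tsub}) now give
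\[ t(r)\asymp Nr,\qquad1\le r\le N . \]
By (\ref{upper}) all scales are regular. The estimates for $\Theta$ and $ET(0,x)$ follow from Lemma \ref{L:base}, (\ref{upper}) and (\ref{point}). Since $m(t(1))/t(1)=\psi(1)/t(1)^2\asymp1/t(N)$, relation (\ref{linear}) holds, and $Ew\asymp N^2$ follows as before.

On the support of $\theta$ we have $c(k)\lesssim\psi(k)\lesssim k^2$. If $a>2$ this bounds $k$. In all cases it gives
\[ \frac1N\asymp\Theta(1)\le\cost\lesssim\frac1N\sum_{i\ge0}2^{-i(d-1)}\lesssim\frac1N . \]

Finally, suppose a power of two $r$ has $\Theta(r)\ge\eta/(Nr^{d+1})$. By the upper bound on $\Theta$, some power of two $R\in[r,C(\eta)r]$ has $\vartheta(R)\ge\gamma(\eta)/(R^dt(R))$. Apart from boundedly many $R$ near $1$ or $N$, Lemma \ref{L:gain} shows that each such $R$ makes $g(2^i)/2^i$ drop by a fixed factor over a block of indices within bounded distance of $\log_2R$. This sequence is nonincreasing and stays of order $N$. So there are at most $C(\eta)$ such $r$. \qed

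\section{Related literature}\label{S:lit}
The game, the role of the window width, and the style of balancing argument in section \ref{S:order} are due to Aldous \cite{A}. He analyzed heuristically a model with one price $c_N$ for all non-neighbor calls, and found a cost of order $c_N^{-1/2}$. Theorem \ref{T1} gives the same dependence on the price of the longest calls, although the strategy is quite different. Continuum versions of his two-scale percolation process were treated rigorously by Chatterjee and Durrett \cite{CDu} and by Barbour and Reinert \cite{BR}.

Chatterjee and Dey \cite{CD} cite Aldous's problem as one motivation for long-range first passage percolation. For prescribed rates $|x|^{-s}$ on $\ZZ^d$ with $2d<s<2d+1$, their Theorem 1.6 gives $T(0,x)=|x|^{s-2d+o(1)}$ in probability. The heuristic of one long edge per box also appears there. Van der Hofstad and Lodewijks \cite{HL} study slowly decaying prescribed rates on the torus. These papers do not analyze the game.

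Even-Dar and Kearns \cite{EK} study a static game on a grid, in which a link of length $r$ costs $r^\alpha$ and players want short graph distances. They find a threshold for the equilibrium diameter at $\alpha=2$ in the plane. In the game of Yang and Chen \cite{YC}, players choose the exponent of a power law for their links. In our setting the power law is itself a conclusion, and the threshold is $2$ in every dimension $d\ge2$.

Several ingredients adapt known ideas. Submultiplicativity (F1) and the martingale in Lemma \ref{L:shape} are used in \cite{A2}. That lemma is a crude but uniform version of the shape estimates of Kesten \cite{Ke} and Alexander \cite{Al}, and the use of a convex hull follows the latter. Gaining speed from occasional shortcuts, as in Lemma \ref{L:gain}, is in the spirit of \cite{BK2}. Proposition \ref{P:smooth}(A) is related to bounding the boundary of a first passage ball, for which see \cite{DHL}.

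\end{document}
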